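# THE OPTIMAL MONTE CARLO ERROR BEYOND SQUARE INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The optimal error of Monte Carlo integration with $n$ function values equals $1/(1+\sqrt n)$ on the unit ball of $L_p$ for each $2\le p\le\infty$, and a similar formula holds for finite sums. We ask whether $p=2$ is really the end of this range. For linear methods it is, but for nonlinear methods it is not. For every $n\ge2$ the formula remains exactly valid for some $p<2$, although the variance may then be infinite, and the distance of the critical exponent from $2$ is of order $n^{-1/2}$. For sums of $m$ terms the range extends below $2$ if and only if $2\le n\le m-2$, and the distance is of order $n^{-1/2}$ uniformly in $m\ge 2n$.

*Mathematics Subject Classification.* Primary 41A44; Secondary 65C05, 65D30, 62C20.

*Key words and phrases.* Monte Carlo summation, exact error, nonlinear method, critical exponent.

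## 1. INTRODUCTION

This paper concerns one of the few problems for which the optimal Monte Carlo error is known exactly. If $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$, then

$$\mathbf E\Big|\int_0^1f-\frac1{n+\sqrt n}\sum_{j=1}^nf(\xi_j)\Big|^2=\frac{\|f\|_2^2}{(1+\sqrt n)^2}.$$

Mathé [Mat92, Mat95] proved that this rule, and its counterpart for finite sums, is optimal on the unit ball of $L_p$ for all $2\le p\le\infty$. For bounded observations the corresponding minimax estimators are due to Hodges and Lehmann [HL50, HL82].

For fixed $p<2$ the optimal rate drops to $n^{-1+1/p}$ and is achieved by truncation, see Heinrich and Novak [HN02] and the survey [Nov16]. Van Parys and Zwart [PZ26] have found sharp asymptotic constants under a central moment of order $p<2$, but these concern deviation probabilities rather than the mean square error.

All this suggests that the exact formula fails as soon as $p<2$. We shall prove that it does not. If $p_n$ is the infimum of those $p$ for which the optimal error equals $1/(1+\sqrt n)$, then $p_1=2$, while

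$$\frac{c_0}{\sqrt n}\le\frac2{p_n}-1\le\frac{\sqrt n-1}{n+\sqrt n-1},\qquad n\ge2,$$

with an absolute constant $c_0>0$. Thus a ball containing functions of infinite variance is exactly as hard as the unit ball of $L_\infty$, although on that ball no linear method beats the zero method. We are not aware of earlier work on this question.

Finite sums are treated in Section 2, and integration follows in Section 3 by a passage to the limit. The plan of correcting a linear estimator and evaluating the cross term by an identity is borrowed from Stein [Ste81]. Exponential weights with a quadratic compensation are familiar from the estimation of heavy-tailed means, cf. [Cat12]. The new ingredient is Lemma 1, together with the way it turns the norm constraint into a gain.

## 2. NONLINEAR APPROXIMATION OF FINITE SUMS

For $x\in\mathbb R^m$ write $\langle x\rangle:=\frac1m\sum_{j=1}^mx_j$. Functions and products of vectors are taken coordinatewise. We approximate $\langle x\rangle$ on the normalized ball

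$$B_p^m:=\{x\in\mathbb R^m,\ \langle|x|^p\rangle\le1\},$$

with $B_\infty^m:=[-1,1]^m$. Multiplication by $m^{1-1/p}$ gives the errors for the sum on the unit ball of $l_p^m$.

A deterministic method reads at most $n$ coordinates, possibly adaptively, and returns a measurable function of what it has read. A Monte Carlo method $u$ is a random choice of such methods, subject to the usual joint measurability. Put

$$e(u,x):=\big(\mathbf E|u(x)-\langle x\rangle|^2\big)^{1/2},\qquad e_n(B_p^m):=\inf_u\sup_{x\in B_p^m}e(u,x).$$

Throughout, $1\le n<m$ and

$$k:=m-n,\qquad b:=\sqrt{\frac{nk}{m-1}},\qquad r:=\frac b{n+b}=\frac1{1+\sqrt{\frac{n(m-1)}{m-n}}},\qquad\eta:=\frac2p-1 .$$

Note that $1\le b^2\le\min(n,k)$. Let $I$ be a uniformly distributed $n$-subset of $\{1,\dots,m\}$. Mathé's method is $u_0(x):=\frac1{n+b}\sum_{j\in I}x_j$. The variance formula for sampling without replacement shows that $D:=\sum_{j\in I}x_j-(n+b)\langle x\rangle$ satisfies

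$$\mathbf ED^2=b^2\langle x^2\rangle,\qquad\text{that is,}\qquad e(u_0,x)^2=r^2\langle x^2\rangle.\tag{1}$$

We first recall the known result, since the distributions in its proof will be needed again.

**Proposition 1** ([HL82, Mat92, Mat95]). *We have $e_n(B_p^m)\ge r$ for all $p$, with equality for $2\le p\le\infty$.*

*Proof:* The upper bound follows from (1). For lower bounds it suffices to consider deterministic methods and the average error under a distribution on $B_p^m$. If this distribution is exchangeable, then the values read and $\langle x\rangle$ have the same joint law for every adaptive choice of $n$ distinct coordinates. The best method is then the conditional mean given any $n$ coordinates.

By *Pólya signs* with parameter $A>0$ we mean signs which, given $\Theta\sim\mathrm{Beta}(A/2,A/2)$, are independent and positive with probability $\Theta$. Two of them have correlation $1/(A+1)$. If $l$ out of $m$ such signs are known, the conditional mean of their total is $\frac{m+A}{l+A}$ times the sum of the known ones. Its mean square error is

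$$R_A(m,l)=\frac A{A+1}\,\frac{(m-l)(m+A)}{l+A}.\tag{2}$$

For $k\ge2$ we have $b<k$, and the choice

$$A:=\frac{mb}{k-b}\tag{3}$$

makes $u_0$ the conditional mean of $\langle x\rangle$. For $k=1$ independent symmetric signs have this property. In either case the average error is $r$, by (1). □

The balls grow as $p$ decreases. Hence the range of validity of the formula is described by

$$\eta^*(m,n):=\sup\{2/p-1,\quad 1\le p\le2,\ e_n(B_p^m)=r\}.$$

**Theorem 1.**

(1) *If $n=1$ or $n=m-1$, then $\eta^*(m,n)=0$.*

(2) *If $2\le n\le m-2$, then $0<\eta^*(m,n)<r$.*

*Proof:* We begin with the upper estimates for $\eta^*$. Put a zero at a uniformly chosen position, and fill the other positions with random signs multiplied by $(1-1/m)^{-1/p}$. This vector belongs to $B_p^m$, and $\langle x^2\rangle>1$ if $p<2$.

For $n=m-1$ take independent symmetric signs. For $n=1$ take Pólya signs with parameter $1$. In both cases $u_0$ is the conditional mean, so (1) proves the first statement.

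For $2\le n\le m-2$ take Pólya signs with the parameter (3). The zero is found with probability $n/m$, and $R_A(m,n)=m^2r^2$. Therefore

$$\begin{aligned}\frac{e_n(B_p^m)^2}{r^2}&\ge\Big(1-\frac1m\Big)^{-2/p}\,\frac{nR_A(m-1,n-1)+kR_A(m-1,n)}{mR_A(m,n)}\\&=\Big(1-\frac1m\Big)^{-2/p}\Big(1-\frac{\alpha_1}m\Big)\Big(1-\frac{\alpha_2}m\Big),\end{aligned}$$

where $\alpha_1=\frac m{m+A}$ and $\alpha_2=\frac{A-1}{n-1+A}$ lie in $[0,1]$. By Bernoulli's inequality the right side exceeds $1$ if $2/p>\alpha_1+\alpha_2$. Thus

$$\eta^*\le\alpha_1+\alpha_2-1\le\frac A{n+A}-\frac A{m+A}=r\Big(1-\frac bk\Big)<r.$$

To show $\eta^*>0$ we shall correct $u_0$. Let $1\le p\le2$ and $x\in B_p^m$, and put

$$\mu:=\langle x\rangle,\quad y:=x-\mu,\quad\sigma^2:=\langle y^2\rangle,\quad v:=|x|^p-1,\quad s:=-\langle v\rangle\in[0,1].$$

Write $I=J\cup\{i\}$, where $J$ is a uniform subset of size $N:=n-1$ and $i$ is uniform outside $J$. Define

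$$Y:=\sum_{j\in J}y_j,\qquad V:=\sum_{j\in J}\big(x_j^2-\langle x^2\rangle\big),$$

$$G:=\frac1{(m-1)(m-2)}\sum_{\substack{j,l\in J\\ j\ne l}}\ \sum_{\substack{j',l'\notin J\\ j'\ne l'}}(x_j-x_{j'})(x_l-x_{l'}).$$

Averaging over the exchanges $j\leftrightarrow j'$ and $l\leftrightarrow l'$ shows that $\mathbf EG=0$ and that $G$ is orthogonal to every sum $\sum_{j\in J}w_j$.

**Lemma 1.** *Let $2\le n\le m-2$ and $Q:=k(m+2)+b(m-2)$, and put*

$$\rho:=\frac{m\,(b(m-2)+2k)}Q,\qquad L:=\sum_{j\in J}(x_j-x_i)+\rho x_i .$$

*Then*

$$\mathbf E(DL\mid J)=c_GG+c_VV+\rho\Big(\frac k{m-1}\sigma^2-b\mu^2\Big),\tag{4}$$

*where $c_G:=\frac{m-1-\rho}{k+1}$ and $c_V:=\frac{km(k-b)}{(k+1)Q}$ are positive.*

*Proof (of the lemma):* We have $D=Y+y_i-b\mu$ and $L=Y+(\rho-N)y_i+\rho\mu$. With $U:=\sum_{j\in J}(y_j^2-\sigma^2)=V-2\mu Y$,

$$\mathbf E(y_i\mid J)=-\frac Y{k+1},\qquad\mathbf E(y_i^2\mid J)=\sigma^2-\frac U{k+1}.$$

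Consequently

$$\begin{aligned}(k+1)\mathbf E(DL\mid J)={}&(m-1-\rho)Y^2+(\rho-N)\big((k+1)\sigma^2-U\big)\\&+\big(\rho(k+b)-bm\big)\mu Y-(k+1)b\rho\mu^2 .\end{aligned}$$

Expanding $G$ in terms of $y$ gives the Hoeffding decomposition

$$Y^2=\frac{N(k+1)}{m-1}\sigma^2+\frac{m-2N}{m-2}U+G.$$

After this is inserted, $\sigma^2$ has the coefficient $\frac{(k+1)k\rho}{m-1}$ and $U$ has the coefficient $\frac{k(m-2\rho)}{m-2}$. Now substitute $U=V-2\mu Y$. The terms with $\mu Y$ cancel, because $\rho$ solves

$$\rho(k+b)-bm=\frac{2k(m-2\rho)}{m-2}.$$

Finally, $m-2\rho=m(m-2)(k-b)/Q>0$. □

The point of (4) is the absence of a term $\mu Y$, whose correlation with a function of the moduli $|x_j|$ could have either sign.

We return to the theorem. Let $F:=-\sum_{j\in J}v_j$ and $u:=u_0+\gamma FL/(n+b)$ with $\gamma>0$. Then $\mathbf EF=Ns$, $\mathbf EF^2\le N^2\langle v^2\rangle$ and $\mathbf EFG=0$. Since $(x^2-1)v\ge v^2$, we also have

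$$-\frac{m-1}{N(k+1)}\,\mathbf EFV=\langle(x^2-1)v\rangle+s(\langle x^2\rangle-1)\ge\langle v^2\rangle-s.$$

All coordinates of $x$ are bounded by $m$. So (1) and (4) yield, with $c,C>0$ depending only on $m$ and $n$,

$$e(u,x)^2/r^2\le\langle x^2\rangle+C\gamma s-(c\gamma-C\gamma^2)\langle v^2\rangle .$$

On the other hand,

$$x^2=(1+v)^{1+\eta}\le(1+v)(1+\eta v),\tag{5}$$

whence $\langle x^2\rangle\le1-s+\eta\langle v^2\rangle$. Choosing first $\gamma$ and then $\eta>0$ small, we obtain $e(u,x)\le r$ on $B_p^m$. □

*Remark 1.* Linear methods do not attain $r$ for any $p<2$. For $2\le n\le m-2$ we use a mixture as in [Mat92, Thm. 3]. With probability $w$ take $\pm(1,\dots,1)$, and otherwise $\pm m^{1/p}$ times a random vector of the standard basis. A linear rule with coefficients $1/m+d_j$ has the average square error

$$w\Big(\sum_jd_j\Big)^2+(1-w)m^\eta\sum_jd_j^2.\tag{6}$$

For $w=1/(A+1)$ and $\eta=0$ this is its average square error for Pólya signs, hence at least $r^2$. Since $\sum d_j^2\ge k/m^2$, the infimum is strictly larger for $\eta>0$.

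We now come to the main result, which determines the order of $\eta^*$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for $2\le n\le m/2$,*

$$e_n(B_p^m)=\frac1{1+\sqrt{\frac{n(m-1)}{m-n}}}\qquad\text{whenever}\quad\frac2p-1\le\frac{c_0}{\sqrt n}.$$

*A single method, which samples a uniform $n$-set, is optimal for all these $p$. In particular,*

$$c_0\,n^{-1/2}\le\eta^*(m,n)<n^{-1/2}.$$

*Proof:* The last inequality is contained in Theorem 1. It suffices to construct a method with error $r$ for $\eta=c_0/\sqrt n$, where $c_0\le1/8$ will be fixed at the end. From now on $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute and independent of $c_0$. We keep the notation above. Since $k\ge m/2$ and $b\le k/\sqrt2$, we have

$$n/2\le b^2\le n,\qquad\rho\asymp\sqrt n,\qquad c_G\asymp c_V\asymp1.$$

**Truncation.** Put $M:=(12\sqrt n)^{1/(p-1)}$. Then $M^{1-p}\le r/4$, and $M\lesssim\sqrt n$ because $1/(p-1)\le1+3\eta$. We shall find a method $u$ with

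$$e(u,x)^2\le r^2(1-s/2)\qquad\text{for }x\in B_p^m,\ \|x\|_\infty\le M.\tag{7}$$

This is enough. Given any $x\in B_p^m$, apply $u$ to the vector $x'$ obtained by clipping the coordinates to $[-M,M]$. Then

$$s':=1-\langle|x'|^p\rangle\ge\langle|x|^p-|x'|^p\rangle\ge M^{p-1}|\langle x-x'\rangle|,$$

so the error is at most $r\sqrt{1-s'/2}+rs'/4\le r$.

For $x$ as in (7) we have

$$|\mu|\le1,\qquad\sigma^2\le\langle x^2\rangle\le M^{2-p}\lesssim1,\qquad|y_j|\lesssim\sqrt n,\qquad|v_j|\lesssim n.\tag{8}$$

**The method at one scale.** Given $0<\lambda\le\varepsilon\le1/100$, put $a:=\lambda/\sqrt n$ and

$$t_j:=\min(av_j,\varepsilon),\qquad g_j:=t_j-8t_j^2,\qquad z_j:=e^{g_j},\qquad Z_K:=\prod_{j\in K}z_j .$$

Thus $|t_j|\le\varepsilon$, and $z_j$ is a nondecreasing function of $|x_j|$. We replace $F$ by $1-Z_J$ and average over the choice of $i\in I$:

$$h:=\frac1n\sum_{i\in I}\big(1-Z_{I\setminus\{i\}}\big)\Big(\sum_{j\in I}x_j-(n-\rho)x_i\Big),\qquad u_\lambda:=u_0+\frac{\gamma h}{n+b}.\tag{9}$$

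In other words, $h=\mathbf E((1-Z_J)L\mid I)$. Since $\langle t\rangle\le-as\le0$, we have

$$\beta:=-N\langle g\rangle=N|\langle t\rangle|+8N\langle t^2\rangle.\tag{10}$$

**Lemma 2.** *There are absolute constants $\varepsilon,\gamma>0$ such that, for $0<\lambda\le\varepsilon$ and $x$ as in (7),*

$$\frac{e(u_\lambda,x)^2}{r^2}\le\langle x^2\rangle+\frac C{\sqrt n}\min(1,\beta)-c\,e^{-\beta}\langle vt\rangle .$$

*Proof (of the lemma):* Write $Z:=Z_J$ and

$$\zeta:=\mathbf EZ,\qquad\theta:=1-\zeta,\qquad\Gamma:=\mathbf EVZ,\qquad\Xi:=(\mathbf EYZ)^2/\zeta .$$

*Step 1: Moments.* Hoeffding's theorem [Hoe63, Thm. 4] states that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. From $e^{4g}\le1+4g+9g^2\le1+4t-20t^2$ we get $\langle z^4\rangle\le1+\frac52\langle g\rangle$. Hence $\mathbf EZ_K^4\le e^{-5\beta/2}$ for $K\in\{I,J\}$. Jensen's inequality gives $\zeta\ge e^{-\beta}$. It follows that

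$$\zeta\le e^{-5\beta/8},\qquad\mathbf EZ_K^2\le\zeta e^{-\beta/4},\qquad\mathbf E(1-Z)^2\le\theta\asymp\min(1,\beta).\tag{11}$$

For $Y_K:=\sum_{j\in K}y_j$, Hoeffding's theorem, Rosenthal's inequality and (8) give

$$\mathbf EY_K^8\lesssim(n\sigma^2)^4+n\langle y^8\rangle\lesssim n^4.$$

We also need a coupling. A uniform set $K$ becomes uniform among the sets containing a prescribed index if that index is exchanged, when necessary, with a random member. A second exchange, with a random nonmember, excludes another prescribed index. Each exchange alters $Z_K$ by a bounded factor and $Y_K$ by $O(\sqrt n)$. In particular,

$$\mathbf E(Y_K^8\mid j\in K)\lesssim n^4,\qquad\mathbf E(Z_K^4\mid j\in K)\lesssim e^{-5\beta/2}.\tag{12}$$

*Step 2: The cross term.* Draw distinct indices $j_1,j_1',\dots,j_N,j_N'$ uniformly, and let $J=\{j_1,\dots,j_N\}$. Put

$$\Delta_\nu:=x_{j_\nu}-x_{j'_\nu},\qquad\Delta_\nu^{(2)}:=x_{j_\nu}^2-x_{j'_\nu}^2,\qquad\tau_\nu:=\frac{z_{j_\nu}-z_{j'_\nu}}{z_{j_\nu}+z_{j'_\nu}} .$$

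Given $J$, the sums $\sum\Delta_\nu$, $\sum\Delta_\nu^{(2)}$ and $\sum_{\nu\ne\kappa}\Delta_\nu\Delta_\kappa$ have the means $qY$, $qV$ and $q'G$, where

$$q:=\frac m{k+1}\asymp1,\qquad q':=\frac{(m-1)(m-2)}{k(k+1)}\asymp1.$$

Averaging over exchanges within the pairs, we obtain

$$q\,\mathbf EYZ=\mathbf E\,Z\sum_\nu\Delta_\nu\tau_\nu,\qquad q\,\Gamma=\mathbf E\,Z\sum_\nu\Delta^{(2)}_\nu\tau_\nu,\tag{13}$$

$$q'\,\mathbf EGZ=\mathbf E\,Z\Big(\sum_\nu\Delta_\nu\tau_\nu\Big)^2-\mathbf E\,Z\sum_\nu\Delta_\nu^2\tau_\nu^2.\tag{14}$$

Each product $\Delta_\nu^{(2)}\tau_\nu$ is nonnegative, so $\Gamma\ge0$.

The number $t_j+a=\min(a|x_j|^p,\varepsilon+a)$ is a concave function of $x_j^2$ which vanishes at zero and is at most $2\varepsilon$. For $|x_j|\ge|x_l|$ this implies $x_j^2(t_j-t_l)\le2\varepsilon(x_j^2-x_l^2)$. Since $|\tau_\nu|\le|t_{j_\nu}-t_{j_\nu'}|$, we conclude that

$$\Delta_\nu^2\tau_\nu^2\le8\varepsilon\,\Delta_\nu^{(2)}\tau_\nu .$$

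Now (13), (14) and the Cauchy–Schwarz inequality give $q'\,\mathbf EGZ\ge q^2\Xi-8\varepsilon q\Gamma$. Fix $\varepsilon$ so small that always $8\varepsilon c_Gq/q'\le c_V/2$. By Lemma 1,

$$\begin{aligned}\mathbf EDh&=-c_G\mathbf EGZ-c_V\Gamma+\rho\theta\Big(\frac k{m-1}\sigma^2-b\mu^2\Big)\\&\le-c\,(\Xi+\Gamma+n\mu^2\theta)+C\sqrt n\,\theta .\end{aligned}\tag{15}$$

Next we bound $\Gamma$ from below. The coupling gives $\mathbf E(Z\mid j_1,j_1')\gtrsim\zeta$, and $|\tau_1|\gtrsim|t_{j_1}-t_{j_1'}|$. Thus (13) implies

$$\Gamma\gtrsim n\zeta\big(\langle x^2t\rangle-\langle x^2\rangle\langle t\rangle\big)\ge n\zeta\big(\langle(x^2-1)t\rangle-|\langle t\rangle|\big).$$

Since $n\zeta|\langle t\rangle|\lesssim\zeta\beta\lesssim\theta$ and $0\le vt\le(x^2-1)t$, we arrive at

$$n\zeta\langle vt\rangle\le n\zeta\langle(x^2-1)t\rangle\lesssim\Gamma+\theta.\tag{16}$$

*Step 3: The quadratic term.* We claim that

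$$\mathbf Eh^2\lesssim\Xi+\Gamma+n\mu^2\theta+\sqrt n\,\theta.\tag{17}$$

Let $\bar x$ be the mean of $x$ over $I$. Since $L=\rho\bar x-(n-\rho)(x_i-\bar x)$, we have

$$\mathbf Eh^2\lesssim n\,\mathbf E\bar x^2(1-Z)^2+\mathbf Eh_1^2,\qquad h_1:=\sum_{j\in I}(x_j-\bar x)Z_{I\setminus\{j\}}.\tag{18}$$

For the first term we use

$$(1-Z)^2\le(1+Z^2)\min\Big(1,\,N\sum_{j\in J}g_j^2\Big).$$

By (10) and Step 1 this gives $\mathbf EY^4(1-Z)^2\lesssim n^2\min(1,n\beta)\lesssim n^3\theta$. The Cauchy–Schwarz inequality and (11) then yield $\mathbf EY^2(1-Z)^2\lesssim n^{3/2}\theta$. As $\bar x=\mu+(Y+y_i)/n$ and $y_i^2\lesssim n$, the first term in (18) is $\lesssim n\mu^2\theta+\sqrt n\,\theta$.

For the second term put $f_j:=1/z_j-1$, so that $|f_j|\lesssim|t_j|$. Then

$$h_1=Z_I(T-W),\qquad T:=\sum_{j\in I}y_jf_j,\qquad W:=\frac{Y_I}n\sum_{j\in I}f_j .$$

From (12) we get

$$\mathbf EZ_I^2W^2\le\frac1m\sum_{j=1}^mf_j^2\,\mathbf E(Z_I^2Y_I^2\mid j\in I)\lesssim\beta e^{-5\beta/4}\lesssim\zeta\theta.\tag{19}$$

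To treat $T$, let $\mathbf E_\omega$, $1\le\omega\le2$, refer to the distribution on $n$-sets with weights proportional to $Z_I^\omega$. Let $(c_{jl})$ be the covariance matrix of the indicators of the events $j\in I$ under this distribution. Its row sums vanish, and $c_{jj}\lesssim n/m$ by the coupling. For $j\ne l$, the entry $c_{jl}$ is a positive multiple of $\mathsf e_{n-2}\mathsf e_n-\mathsf e_{n-1}^2$, where the $\mathsf e_\nu$ are the elementary symmetric functions of the other $m-2$ weights. So $c_{jl}\le0$ by Newton's inequality. Hence, for every $w\in\mathbb R^m$,

$$\operatorname{Var}_\omega\sum_{j\in I}w_j=\frac12\sum_{j\ne l}|c_{jl}|(w_j-w_l)^2\le2\sum_jc_{jj}w_j^2\lesssim n\langle w^2\rangle .$$

Since $\frac d{d\omega}\mathbf E_\omega T=\operatorname{Cov}_\omega(T,\sum_{j\in I}g_j)$, it follows that

$$\mathbf E_2(T-\mathbf E_1T)^2\lesssim n\langle y^2t^2\rangle(1+\beta).$$

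We have $y^2t^2\le2(x^2-1)t+4t^2$. Therefore (10), (11) and (16) give

$$\mathbf EZ_I^2(T-\mathbf E_1T)^2\lesssim n\zeta\langle y^2t^2\rangle\lesssim\Gamma+\theta.\tag{20}$$

It remains to bound $\mathbf E_1T=(\mathbf Eh_1+\mathbf EZ_IW)/\mathbf EZ_I$. Here $\mathbf EZ_I\asymp\zeta$ and

$$\mathbf Eh_1=\mathbf E(Ny_i-Y)Z=-q\,\mathbf EYZ.$$

By (19) we get $(\mathbf E_1T)^2\lesssim(\Xi+\theta)/\zeta$, so $(\mathbf E_1T)^2\,\mathbf EZ_I^2\lesssim\Xi+\theta$. Together with (19) and (20) this proves (17).

*Step 4.* By (1), (15) and (17), a sufficiently small absolute $\gamma>0$ gives

$$\mathbf E(D+\gamma h)^2\le b^2\langle x^2\rangle-c\,\Gamma+C\sqrt n\,\theta .$$

Insert (16), divide by $b^2\asymp n$, and use $\zeta\ge e^{-\beta}$. This proves the lemma. □

**Random choice of the scale.** The best value of $\lambda$ depends on $x$, so we choose it at random. Put

$$\Phi(\lambda):=na\langle vt\rangle=\lambda^2\big\langle|v|\min(|v|,\varepsilon\sqrt n/\lambda)\big\rangle .$$

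The function $\Phi$ is nondecreasing, tends to $0$ as $\lambda\to0$, and satisfies $\Phi(\lambda/4)\ge\Phi(\lambda)/16$. From $av-t\le avt/\varepsilon$ and $t^2\le avt$ we get $\beta\le\lambda\sqrt n\,s+C\Phi(\lambda)$.

We apply Lemma 2. If $\Phi(\lambda)>1$ we discard its negative term, and otherwise we use $e^{-\lambda\sqrt ns}\ge1-\lambda\sqrt n\,s$. With absolute constants $C_1$ and $0<c_1\le1/4$ this yields

$$\begin{aligned}\sqrt n\Big(\frac{e(u_\lambda,x)^2}{r^2}-\langle x^2\rangle\Big)\le{}&(C_1\lambda+c_1)\sqrt n\,s+C_1\min(1,\Phi(\lambda))\\&-c_1\frac{\Phi(\lambda)}\lambda\mathbf 1_{\{\Phi(\lambda)\le1\}}.\end{aligned}\tag{21}$$

The method $u$ applies $u_\lambda$ with $\lambda=\lambda_\nu:=4^{-\nu}\lambda_0$, where $\nu=0,1,\dots$ is chosen with probability $2^{-\nu-1}$, independently of $I$. We fix $\lambda_0\le\varepsilon$ so that

$$C_1\lambda_0\le\frac14,\qquad\frac{c_1}{32\lambda_0}\ge C_1+1.$$

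Let $\varphi:=\min(1,\Phi(\lambda_0))$, and let $\kappa$ be the first index with $\Phi(\lambda_\kappa)\le1$. Then $\Phi(\lambda_\kappa)\ge\varphi/16$. Averaging (21), and keeping the negative term only for $\nu=\kappa$, we obtain

$$\frac{e(u,x)^2}{r^2}\le\langle x^2\rangle+\frac s2-\frac{2^\kappa\varphi}{\sqrt n}.\tag{22}$$

It remains to show that the last term pays for the excess of $\langle x^2\rangle$ over $1-s$. The expression

$$\chi_\eta(v):=(1+v)^{1+\eta}-1-(1+\eta)v$$

is convex in $\eta$ and vanishes at $\eta=0$, so $\chi_\eta\le8\eta\chi_{1/8}$. By (5) we have $\chi_{1/8}(v)\le v^2$, and differentiation gives $\chi_{1/8}(v)\le v^{9/8}$ for $v\ge0$. Hence

$$\langle x^2\rangle\le1-s+8\eta H,\qquad H:=\langle\min(v^2,|v|^{9/8})\rangle.\tag{23}$$

Put $H':=\langle\min(v^2,|v|^{3/2})\rangle$. Since $\varepsilon\sqrt n/\lambda\ge\sqrt n\gtrsim|v_j|^{1/2}$, we have $H'\lesssim\Phi(\lambda)/\lambda^2$ for every $\lambda\le\varepsilon$.

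If $\kappa=0$, then $H\le H'\lesssim\varphi$. If $\kappa\ge1$, then $\varphi=1$, and Hölder's inequality with $\langle|v|\rangle\le2$ gives

$$H\le\langle|v|\rangle^{3/4}(H')^{1/4}\lesssim\lambda_\kappa^{-1/2}\lesssim2^\kappa .$$

In both cases $H\le C_22^\kappa\varphi$ with an absolute $C_2\ge1$. For $c_0:=1/(8C_2)$, the estimates (22) and (23) imply (7). □

*Remark 2.* Theorem 2 says that $\eta^*\asymp r$ for $2\le n\le m/2$. Some restriction on $n$ is needed for this. Taking $\pm m^{1/p}$ times a random vector of the standard basis shows $e_n(B_p^m)^2\ge km^{\eta-2}$, while $r^2\le k/(n(m-1))$. For fixed $k$ this gives $\eta^*=O(1/(m\log m))$, whereas $r$ is of order $1/m$.

## 3. CONSEQUENCES FOR MONTE CARLO INTEGRATION

Let $B_p$ be the set of Borel functions on $[0,1]$ with $\|f\|_p\le1$. Denote by $e_n(B_p)$ the optimal Monte Carlo error for $\operatorname{Int}(f):=\int_0^1f(t)\,dt$ on $B_p$, where at most $n$ function values may be used, possibly adaptively.

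**Theorem 3.** *Let $c_0$ be the constant of Theorem 2.*

(1) *If $n\ge2$ and $\frac2p-1\le\frac{c_0}{\sqrt n}$, then*

$$e_n(B_p)=\frac1{1+\sqrt n}.$$

*This error is attained with independent, uniformly distributed nodes.*

(2) *If $n\ge1$ and $\frac2p-1>\frac{\sqrt n-1}{n+\sqrt n-1}$, then $e_n(B_p)>\frac1{1+\sqrt n}$.*

*Proof:* Identify $x\in\mathbb R^m$ with a step function on $m$ equal intervals. A function value reveals one coordinate, so

$$e_n(B_p)\ge e_n(B_p^m)\qquad\text{for all }m>n.\tag{24}$$

Letting $m\to\infty$ in Proposition 1 gives $e_n(B_p)\ge1/(1+\sqrt n)$.

The output of the method in Theorem 2 is a function $\psi_m$ of $\lambda$ and of the $n$ values read. It depends on $m$ only through $b$ and $\rho$, which tend to $\sqrt n$ and $\sqrt n+2$. Because of the clipping, the $\psi_m$ are uniformly bounded, continuous in the values, and converge uniformly to a function $\psi$. Our method returns

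$$\psi(\lambda;f(\xi_1),\dots,f(\xi_n)),$$

with $\lambda$ chosen as before and independent uniform nodes $\xi_j$.

Given $f\in B_p$, let $x^{(m)}$ consist of its averages over the $m$ intervals. Then $x^{(m)}\in B_p^m$ and $\langle x^{(m)}\rangle=\operatorname{Int}(f)$, and the step functions converge to $f$ in $L_1$. Thus $n$ coordinates of $x^{(m)}$, drawn without replacement, converge in distribution to $(f(\xi_1),\dots,f(\xi_n))$. The error of our method at $f$ is therefore at most $\lim_{m\to\infty}r=1/(1+\sqrt n)$.

For the second statement fix $0<w<1$. Choose $m':=\lfloor wm\rfloor$ positions uniformly, and fill them with Pólya signs with parameter $\sqrt n$, multiplied by $(m/m')^{1/p}$. Put zeros elsewhere. By (2) and (24), the limit $m\to\infty$ gives

$$e_n(B_p)^2\ge w^{2-2/p}\frac{\sqrt n}{1+\sqrt n}\sum_{l=0}^n\binom nl\frac{w^l(1-w)^{n-l}}{l+\sqrt n}.$$

At $w=1$ the right side equals $(1+\sqrt n)^{-2}$, and its logarithmic derivative there is

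$$2-\frac2p-\frac n{n-1+\sqrt n}.$$

This is negative under our assumption. A value of $w$ slightly below $1$ completes the proof. □

We close with some comments on the optimal method.

If $f$ takes only the values $\pm1$, then all $z_j$ equal $1$ and the correction (9) vanishes. The method thus agrees with Mathé's rule on the functions which make that rule optimal.

Its nonlinearity is essential. For $p<2$, the infimum of (6) over linear rules with $n$ coordinates is at least

$$\min_{\xi\in\mathbb R}\Big\{w\Big(\xi-\frac km\Big)^2+(1-w)\frac{m^\eta}n\xi^2\Big\},$$

which tends to $w$ as $m\to\infty$. Since $w<1$ is arbitrary, every linear Monte Carlo method has error at least $1$ on $B_p$. So the optimal linear error jumps from $1/(1+\sqrt n)$ to $1$ as $p$ falls below $2$, while for $n\ge2$ the optimal error itself is constant in a neighborhood of $p=2$.

The error of our method depends only on the distribution of the values of $f$, and the lower bounds use only partitions into sets of equal measure. Theorem 3 therefore holds on every nonatomic probability space, in particular on $[0,1]^d$.

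We have not tried to optimize $c_0$. The exact value of $p_n$ for $n\ge2$ remains open, as does the order of $\eta^*(m,n)$ for $m/2<n\le m-2$.
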